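# Resilient Distributed Parameter Estimation: The Price of Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when saturating the innovations of a distributed estimator costs resilience. A network of agents estimates an $M$-dimensional parameter from noisy linear measurement streams, some of which an adversary controls. The Saturating Adaptive Gain Estimator (**SAGE**) of Chen, Kar, and Moura tolerates as many compromised streams as the best centralized estimator when the distinct measurement vectors are orthogonal. We prove a sharp dichotomy for arbitrary measurement vectors. If they form a regular matroid, one fixed weight per vector makes **SAGE** match the centralized limit, however many streams use each vector. If they do not, there are multiplicities for which no innovation gain matrix attains, asymptotically, more than $(4-\sqrt2)/3\approx 86.2\%$ of that limit. This constant is best possible. In the worst case, optimal weights lose exactly a factor $M$, and optimal gain matrices lose a factor between $(M+1)/2$ and $M$. Gain matrices can nevertheless be far better than weights. For field sensors with weak crosstalk, they tolerate attacks on $5\%$ of the streams in every dimension, whereas every weighted $\ell_1$ estimator fails at a fraction of about $1/(2M)$.

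## I. Introduction

Large sensing networks are often built from many copies of a few kinds of sensor. A device that monitors a physical field may report the value at one site, the difference between two sites, or an average over several. The copies supply the redundancy that the network needs when an adversary falsifies some of its measurements.

Chen, Kar, and Moura [1] exploit this redundancy without searching for the compromised streams. In their estimator, **SAGE**, each agent clips its innovations at a decaying threshold and averages its estimate with those of its neighbors. They show that, if the distinct measurement vectors are orthogonal, **SAGE** tolerates as many compromised streams as any centralized estimator.

In this paper, we ask: *for which sets of measurement vectors is saturation lossless, and how much resilience must be lost for the others?* We allow the designer to replace the innovation gains of **SAGE** by arbitrary vectors, tuned to the sensors actually deployed. The losses that we find therefore cannot be removed by a better choice of gains.

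### A. Literature Review

A centralized estimator can tolerate attacks on any $s$ streams exactly when the measurements are $2s$-sparse observable [2], [3]. Distributed methods reach this limit with saturated innovations for orthogonal measurements [1], [4], with medians when the sensors share a basis [5], and with a combinatorial decoder at every agent in general [6].

The resilience of $\ell_1$ estimators is governed by a null space property [2]. Reference [7] shows that, for scalar sensors, a weighted form of this property governs every estimator that minimizes a sum of symmetric convex losses of the residuals. Reference [8] proves convergence rates for recursive sign-based estimators under the same property. In robust statistics, [9] characterizes breakdown points for a fixed design, and [10] optimizes the weights of $\ell_1$ regression numerically. These criteria treat one measurement matrix at a time. They also concern estimators in which each residual acts along its own measurement vector.

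Closest to our positive result is [11], which uses an extreme point argument to show that $\ell_1$ and $\ell_0$ recovery have the same threshold for graph incidence matrices. We also use the circuit imbalance measure from linear programming [12], Tutte's theory of regular matroids [13], the scaling idea of Barthe [14] and Forster [15], which [16] brought into robust estimation, and the Hobby–Rice theorem [17].

### B. Summary of Contributions

Theorem 1 gives an exact formula for the fraction of the centralized resilience that **SAGE** guarantees with a given set of measurement vectors. Theorem 2, our main result, classifies the sets for which some saturating estimator is lossless, and finds the sharp gap that separates them from all others. Theorem 3 determines how the loss grows with the dimension. It also shows that redirecting the innovations can outperform all of the convex estimators of [7] by a factor of order $M$.

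Part (a) of each theorem adapts known ideas, from [2], [7], [8], from [11], [13], and from [14]–[16], respectively. To our knowledge, the remaining parts are new. With general gains, the estimator need not descend any objective function, so the null space property of the measurements no longer decides its resilience.

Section II gives the models, and Section III presents the estimators and results. Sections IV–VI contain the proofs. Section VII works out examples, and Section VIII concludes.

## II. Background

### A. Notation

Throughout, $M\ge2$. The canonical basis of $\mathbb R^M$ is $\iota_1,\dots,\iota_M$, and $\|\cdot\|$ is the Euclidean or induced norm. We write $\operatorname{sat}(r)=\max(-1,\min(1,r))$ and $\operatorname{sgn}(0)=0$, and abbreviate "almost surely" as a.s.

### B. Measurement and Communication Model

We use the model of [1]. There are $N$ agents and $P$ scalar streams, and agent $n$ holds the streams in $\mathcal P_n$. Stream $p$ reports
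$$y^{(p)}(t)=h_p^\top\theta^*+w^{(p)}(t)+a^{(p)}(t),\qquad t=0,1,\dots, \tag{1}$$
where $\theta^*\in\mathbb R^M$ is unknown, $\|h_p\|=1$, $w^{(p)}$ is noise, and $a^{(p)}$ is the attack.

**Assumption 1.** The noise is i.i.d. over time, with zero mean and finite variance.

**Assumption 2.** The agents communicate over simple undirected graphs with neighborhoods $\Omega_n(t)$. The Laplacians $L_t$ are i.i.d. and independent of the noise, and $\lambda_2:=\lambda_2(\mathbb E L_t)>0$.

**Definition 1 (Dictionary and Deployment).** A *dictionary* $\mathcal V=\{v_1,\dots,v_K\}$ is a set of pairwise nonparallel unit vectors that spans $\mathbb R^M$. A *deployment* of $\mathcal V$ is a matrix $H$ of rank $M$ whose rows $h_p^\top$ satisfy $h_p\in\mathcal V$. Stream $p$ has *type* $j$ if $h_p=v_j$.

### C. Attack Model

The attack vanishes outside a fixed set $\mathcal A$ of streams, whose complement is $\mathcal N$. On $\mathcal A$ it is arbitrary and may depend on the agents' estimates. An estimator *withstands* $\mathcal A$ if, for every $\theta^*$ and every such attack, all local estimates converge a.s. to $\theta^*$. Its *breakdown number* is the smallest size of a set that it does not withstand.

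The *distance* of a deployment is
$$d(H)=\min_{z\ne0}\big|\{p:h_p^\top z\neq0\}\big|. \tag{2}$$
The condition $d(H)>2s$ is $2s$-sparse observability, so the centralized breakdown number is $\lceil d(H)/2\rceil$ [2], [3]. No estimator does better. To see this, take a minimizer $z$ in (2) and split the support of $Hz$ into two nearly equal halves. An attack on one half with $\theta^*=0$ produces the same data as an attack on the other half with $\theta^*=z$.

## III. Saturating Estimators

### A. Algorithm Description

Each stream is assigned a constant gain $g_p\in\mathbb R^M$, and $G$ is the matrix with rows $g_p^\top$. Agent $n$ starts from $x_n(0)=0$ and repeats two steps.

*Message Passing:* It sends $x_n(t)$ to its neighbors.

*Estimate Update:* With $\overline y^{(p)}(t)$ the average of $y^{(p)}(0),\dots,y^{(p)}(t)$, it computes
$$\begin{aligned}u_p(t)&=\operatorname{sat}\Big(\big(h_p^\top x_n(t)-\overline y^{(p)}(t)\big)/\gamma_t\Big),\qquad p\in\mathcal P_n,\\ x_n(t+1)&=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\big(x_n(t)-x_l(t)\big)-\alpha_t\gamma_t\sum_{p\in\mathcal P_n}g_pu_p(t).\end{aligned}\tag{3}$$
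The sequences $\alpha_t,\beta_t,\gamma_t$ are positive multiples of $(t+1)^{-\tau_1},(t+1)^{-\tau_2},(t+1)^{-\tau_\gamma}$, where
$$0<\tau_2<\tau_1,\qquad 0<\tau_\gamma<\tfrac12,\qquad \tau_1+\tau_\gamma<1. \tag{4}$$
The last inequality is not stated in [1], although the simulations there satisfy it. Some such condition is necessary: if $\tau_1+\tau_\gamma>1$, the average estimate can travel only a bounded distance.

The choice $g_p=h_p$ gives **SAGE**. We call the choice $g_p=\omega_ph_p$, with $\omega_p\ge0$, *weighted* **SAGE**. For arbitrary $G$, we call (3) a *saturating estimator* and write $b(H,G)$ for its breakdown number.

**Definition 2 (Efficiency).** The efficiency of a class of gains on $\mathcal V$ is
$$\eta(\mathcal V)=\liminf_{d(H)\to\infty}\ \max_G\ \frac{2\,b(H,G)}{d(H)}, \tag{5}$$
where $H$ ranges over the deployments of $\mathcal V$ and $G$ over the class. We write $\eta_{\rm s},\eta_{\rm w},\eta_{\rm g}$ for **SAGE**, weighted **SAGE**, and all gains, respectively.

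Thus $\eta_{\rm s}\le\eta_{\rm w}\le\eta_{\rm g}\le1$. All bounds below hold for every network, noise law, and choice of sequences satisfying our assumptions, and for every assignment of streams to agents.

### B. Main Results

An *edge direction* of $\mathcal V$ is a nonzero vector orthogonal to $M-1$ linearly independent members of $\mathcal V$. The circuit imbalance [12] of the dictionary is
$$\kappa(\mathcal V)=\max\left\{\frac{|v_i^\top z|}{|v_j^\top z|}:\ z\text{ an edge direction},\ v_j^\top z\ne0\right\}. \tag{6}$$

**Theorem 1 (Efficiency of SAGE).**

*(a) Weighted* **SAGE** *withstands $\mathcal A$ if and only if*
$$\sum_{p\in\mathcal N}\omega_p|h_p^\top z|>\sum_{p\in\mathcal A}\omega_p|h_p^\top z| \tag{7}$$
*for all $z\ne0$, or, equivalently, for all edge directions $z$. In that case, $\|x_n(t)-\theta^*\|=O(\gamma_t)$ a.s.*

*(b) Every deployment satisfies $b(H,H)\ge d(H)/(1+\kappa(\mathcal V))$, and*
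$$\eta_{\rm s}(\mathcal V)=\frac{2}{1+\kappa(\mathcal V)}.$$

Orthogonal dictionaries have $\kappa=1$, which recovers the optimality result of [1].

We call $\mathcal V$ *irregular* if there is a plane, orthogonal to $M-2$ linearly independent members of $\mathcal V$, on which four other members define nonzero, pairwise nonproportional linear forms. Otherwise, $\mathcal V$ is *regular*. By Tutte's theorem, this agrees with regularity of the matroid of $\mathcal V$.

**Theorem 2 (Dichotomy).** *Let $\eta^*=(4-\sqrt2)/3$.*

*(a) If $\mathcal V$ is regular, there are positive weights, depending only on the type, for which weighted* **SAGE** *has breakdown number $\lceil d(H)/2\rceil$ on every deployment.*

*(b) If $\mathcal V$ is irregular, then, for each integer $m\ge1$, it has a deployment with $d(H)=3m$ such that*
$$b(H,G)\le\Big(2-\tfrac1{\sqrt2}\Big)m+M+4\quad\text{for every }G.$$
*In particular, $\eta_{\rm g}(\mathcal V)\le\eta^*$.*

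*(c) The dictionary $\mathcal V_4\subset\mathbb R^2$ of unit vectors at angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$ has $\eta_{\rm w}=\eta_{\rm g}=\eta^*$.*

So $\eta_{\rm g}$ never lies strictly between $\eta^*$ and $1$. Either fixed scalar weights are exactly optimal, or no gain matrix comes within $13\%$ of the centralized limit on all large deployments.

**Theorem 3 (Dependence on Dimension).**

*(a) Every deployment has weights for which weighted* **SAGE** *has breakdown number at least $d(H)/(2M)$.*

*(b) For every $M$ and $\varepsilon>0$, there are arbitrarily large deployments with $d(H)=P-M+1$ on which every weighted* **SAGE** *has breakdown number at most $(1+\varepsilon)P/(2M)$, while some $G$ has $b(H,G)>P/20$.*

*(c) Suppose the streams sample a polynomial field: $h_p$ is proportional to $(1,s_p,\dots,s_p^{M-1})^\top$, with $s_1<\dots<s_P$ and $P\ge M$. Then $d(H)=P-M+1$, and $b(H,G)\le P/(M+1)+M$ for every $G$.*

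By (a) and (b), the worst-case asymptotic loss under optimal weights is exactly a factor $M$. By (a) and (c), the worst-case loss under optimal gains lies between $(M+1)/2$ and $M$.

## IV. Convergence Analysis: Proof of Theorem 1

Put $\delta_t=\alpha_t\gamma_t$. By (4),
$$\textstyle\sum_t\delta_t=\infty,\qquad \delta_t=o(\gamma_t),\qquad \gamma_t-\gamma_{t+1}=o(\delta_t). \tag{8}$$
The network average error $e_t=\frac1N\sum_nx_n(t)-\theta^*$ obeys
$$e_{t+1}=e_t-\frac{\delta_t}{N}G^\top u(t),\qquad e_0=-\theta^*. \tag{9}$$

### A. Resilient Consensus

**Lemma 1.** *There is a random sequence $Z_t$, depending on neither $\theta^*$ nor the attack, such that $Z_t/\gamma_t\to0$ a.s. and*
$$\big|h_p^\top x_n(t)-\overline y^{(p)}(t)-h_p^\top e_t\big|\le Z_t\quad\text{for all }n\text{ and }p\in\mathcal N\cap\mathcal P_n.$$

*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $\Phi_{t,s}=(I-\beta_{t-1}L_{t-1})\cdots(I-\beta_sL_s)\Pi$. Since $|u_p|\le1$, unrolling (3) shows that each $x_n(t)$ lies within
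$$Y_t=\Big(\sum_p\|g_p\|\Big)\sum_{s<t}\|\Phi_{t,s+1}\|\,\delta_s$$
of the network average.

For large $t$, we have $0\preceq\beta_tL_t\preceq I$. For a unit vector $z\perp\mathbf 1$ and $q\ge2$, it follows that
$$\mathbb E\|(I-\beta_tL_t)z\|^q\le\mathbb E\big[1-\beta_tz^\top L_tz\big]\le1-\lambda_2\beta_t.$$
Apply this to each column of $\Phi_{t,s}$, using independence, and absorb the finitely many early factors into a constant. This gives
$$(\mathbb E\|\Phi_{t,s}\|^q)^{1/q}\le C_q\exp\big(-\lambda_2(t-s)\beta_t/q\big).$$
Minkowski's inequality, with the sum split at $s=t/2$, now yields $(\mathbb EY_t^q)^{1/q}=O(\delta_t/\beta_t)$. Hence $\mathbb E(Y_t/\gamma_t)^q=O(t^{-q(\tau_1-\tau_2)})$. This is summable for large $q$, so $Y_t/\gamma_t\to0$ a.s.

The time-averaged noises $\overline w^{(p)}(t)$ are a.s. $o(\gamma_t)$, by the law of the iterated logarithm and $\tau_\gamma<1/2$. Take $Z_t=Y_t+\max_p|\overline w^{(p)}(t)|$. ∎

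### B. Network Average Behavior

For $z\ne0$, define
$$U(z)=\big\{u\in[-1,1]^P:\ u_p=\operatorname{sgn}(h_p^\top z)\text{ whenever }p\in\mathcal N,\ h_p^\top z\ne0\big\}.$$

**Lemma 2.** *Let $V$ be a norm on $\mathbb R^M$ that is continuously differentiable away from $0$. Suppose $\nabla V(z)^\top G^\top u>0$ for all $z\neq0$ and $u\in U(z)$. Then (3) withstands $\mathcal A$, and $\|x_n(t)-\theta^*\|=O(\gamma_t)$ a.s.*

*Proof.* There is a small $c>0$ such that $\nabla V(z')^\top G^\top u\ge c$ whenever

- $V(z)=1$ and $\|z'-z\|\le c$, and
- $u\in[-1,1]^P$, with $u_p=\operatorname{sgn}(h_p^\top z)$ for all $p\in\mathcal N$ such that $|h_p^\top z|\ge c$.

Otherwise, a limit point of counterexamples as $c\to0$ would violate the hypothesis.

Fix a sample path with $Z_t=o(\gamma_t)$, and let $t$ be large. Suppose $V(e_t)\ge2\gamma_t/c$, and put $z=e_t/V(e_t)$. If $p\in\mathcal N$ and $|h_p^\top z|\ge c$, then $|h_p^\top e_t|\ge2\gamma_t$, so Lemma 1 gives $u_p(t)=\operatorname{sgn}(h_p^\top z)$. The step in (9) has length $O(\delta_t)$, which is at most $cV(e_t)$. Since $\nabla V$ is constant along rays, the mean value theorem gives
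$$V(e_{t+1})\le V(e_t)-c\,\delta_t/N. \tag{10}$$

Because $\sum\delta_t=\infty$, we must have $V(e_t)<2\gamma_t/c$ at arbitrarily large times. From a large enough such time onward, $V(e_t)\le3\gamma_t/c$ by induction. Indeed, if $V(e_t)<2\gamma_t/c$, the next step has length $o(\gamma_t)$. If $2\gamma_t/c\le V(e_t)\le3\gamma_t/c$, then (10) and (8) give $V(e_{t+1})\le3\gamma_{t+1}/c$. The bound $Y_t=o(\gamma_t)$ transfers the conclusion to each agent. ∎

We next describe three attacks. The first pushes the estimate along a fixed direction. The second also exploits the fact that uncompromised streams of one type saturate together. The third holds the estimate still.

**Lemma 3.** *The estimator (3) does not withstand $\mathcal A$ if any of the following holds.*

*(a) Some $\ell\ne0$ satisfies $\sum_{p\in\mathcal A}|g_p^\top\ell|\ge\sum_{p\in\mathcal N}|g_p^\top\ell|$.*

*(b) Some $\ell$ satisfies $\sum_{p\in\mathcal A}|g_p^\top\ell|>\sum_j\big|\sum_{p\in\mathcal N_j}g_p^\top\ell\big|$, where $\mathcal N_j$ is the set of uncompromised streams of type $j$.*

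*(c) There are $z\neq 0$ and $u\in U(z)$ such that $G^\top u=0$ and $h_p^\top z\ne0$ for all $p\in\mathcal N$.*

*Proof.* For $p\in\mathcal A$, the attacker can give $\overline y^{(p)}(t)$ any value at each time. It can therefore choose $u_p(t)\in[-1,1]$ freely.

In cases (a) and (b), it chooses $u_p(t)=-\operatorname{sgn}(g_p^\top\ell)$. In case (a), $\ell^\top e_t$ is then nondecreasing, so the estimator fails for $\theta^*=-\ell$. In case (b), Lemma 1 gives $u_p(t)=\operatorname{sat}(v_j^\top e_t/\gamma_t)+o(1)$ for $p\in\mathcal N_j$. The increments of $\ell^\top e_t$ are then eventually at least a positive multiple of $\delta_t$, so $\ell^\top e_t\to\infty$.

In case (c), choose $R>0$ so large that the event
$$\sup_t(Z_t+\gamma_t)\le R\,|h_p^\top z|\quad\text{for all }p\in\mathcal N$$
has positive probability. Let $\theta^*=-Rz$, and let the attacker set $u_p(t)=u_p$ on $\mathcal A$. On this event, $e_t=Rz$ implies $u(t)=u$, and hence $e_{t+1}=Rz$. The error never moves. ∎

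### C. Proof of Theorem 1

(a) If (7) holds for all $z\neq0$, apply Lemma 2 with $V=\|\cdot\|$. If (7) fails at $z$, apply Lemma 3(a) with $\ell=z$.

The hyperplanes $v_j^\perp$ divide $\mathbb R^M$ into pointed polyhedral cones whose extreme rays are edge directions. Both sides of (7) are linear on each cone, so it suffices to check the edge directions.

(b) Write $\kappa=\kappa(\mathcal V)$. Scale an edge direction $z$ so that the nonzero numbers $|v_j^\top z|$ lie in $[1,\kappa]$. With unit weights, the left side of (7) is at least $d(H)-|\mathcal A|$, and the right side is at most $\kappa|\mathcal A|$. So (7) holds whenever $|\mathcal A|<d(H)/(1+\kappa)$.

Conversely, let $z,i,j$ attain (6), and put $D=m+\lfloor\kappa m\rfloor$. Deploy $m$ streams of type $i$, a further $\lfloor\kappa m\rfloor$ streams of type $j$, and $D$ streams of each of $M-1$ independent types orthogonal to $z$. Then $d(H)=D$. Attacking the first $m$ streams violates (7) at $z$, so $b(H,H)\le m$. Let $m\to\infty$. ∎

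## V. Resilience Analysis: Proof of Theorem 2

### A. Regular Dictionaries

By Lemma 4 in the Appendix, there are $\omega_j>0$ and an invertible $T$ such that the rows $\omega_jv_j^\top T$ form a totally unimodular matrix. Let $z$ be an edge direction. Up to a common factor, the numbers $\omega_jv_j^\top z$ are the determinants obtained by appending row $j$ to $M-1$ independent rows that annihilate $T^{-1}z$. After scaling $z$, they therefore lie in $\{0,\pm1\}$.

The left side of (7) is then at least $d(H)-|\mathcal A|$, and the right side is at most $|\mathcal A|$. Theorem 1(a) and the centralized limit prove part (a).

### B. Irregular Dictionaries

Deploy $3m$ streams of each of the $M-2$ types that define the plane, and call these types *heavy*. Deploy $m$ streams of each of the other four types, which we label $1,\dots,4$. A vector outside the plane is seen by a heavy type. A nonzero vector in the plane is seen by at least three of the four other types, and some such vector is seen by exactly three. Hence $d(H)=3m$.

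Fix $G$. If the gains do not span $\mathbb R^M$, Lemma 3(a) applies with $\mathcal A=\emptyset$. Otherwise, let $\mathcal A_0$ consist of $M$ streams with linearly independent gains. Let $\overline g_j$ be the sum of the gains of the type $j$ streams outside $\mathcal A_0$.

Choose a two-dimensional subspace $\mathcal L$ orthogonal to $\overline g_j$ for all heavy $j$. Apply Lemma 6 in the Appendix to the projections of $\overline g_1,\dots,\overline g_4$ onto $\mathcal L$. We obtain a nonzero $\ell\in\mathcal L$ and $f_1,\dots,f_4\in[0,1]$ such that, with $T_j=|\overline g_j^\top\ell|$,
$$\sum_{j=1}^4f_j\le2-\frac1{\sqrt2},\qquad\sum_{j=1}^4(2f_j-1)T_j\ge0. \tag{11}$$

For $j\le4$, choose $\varsigma_j=\pm1$ with $\varsigma_j\overline g_j^\top\ell=T_j$. Among the $m_j'\le m$ streams of type $j$ outside $\mathcal A_0$, let $\mathcal A_j$ consist of the $\lceil f_jm_j'\rceil$ streams with the largest values of $\varsigma_jg_p^\top\ell$. The sum $S_j$ of these values is at least $f_jT_j$. Consequently,
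$$S_j-|T_j-S_j|=\min(2S_j-T_j,\,T_j)\ge(2f_j-1)T_j.$$

Attack $\mathcal A=\mathcal A_0\cup\mathcal A_1\cup\dots\cup\mathcal A_4$. The uncompromised heavy streams contribute nothing to the condition in Lemma 3(b), so
$$\sum_{p\in\mathcal A}|g_p^\top\ell|-\sum_j\Big|\sum_{p\in\mathcal N_j}g_p^\top\ell\Big|\ \ge\ \sum_{p\in\mathcal A_0}|g_p^\top\ell|+\sum_{j=1}^4(2f_j-1)T_j\ >\ 0.$$
The last inequality is strict because the gains in $\mathcal A_0$ span $\mathbb R^M$. The estimator does not withstand $\mathcal A$, and $|\mathcal A|\le(2-1/\sqrt2)m+M+4$ by (11). This proves part (b).

### C. Sharpness of the Gap

Put $\nu=\sqrt2-1$, so that $\eta^*=1-\nu/3$. Consider any deployment of $\mathcal V_4$, with multiplicities $m_1,\dots,m_4$ in angular order. By symmetry, assume that $m_1$ is the largest and that $m_2\ge m_4$. Then $d:=d(H)=m_2+m_3+m_4$.

For $r\in[1,2]$, put $r'=2/r\in[1,2]$. Give weight $1$ to types 1 and 3, and weight $\sqrt2/r$ to types 2 and 4. At the edge direction orthogonal to $v_1$, the weighted magnitudes of the four types are proportional to $(0,1,r,1)$. On this scale, all streams together contribute $P-m_1+(r-1)m_3$, and the attacked streams contribute at most $|\mathcal A|+(r-1)m_3$. Thus (7) holds there if
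$$2|\mathcal A|<P-m_1-(r-1)m_3=d-(r-1)m_3. \tag{12}$$
At the direction orthogonal to $v_2$, the magnitudes are proportional to $(1,0,1,r')$, and (7) holds if
$$2|\mathcal A|<d+m_1-m_2-(r'-1)m_4. \tag{13}$$
The corresponding bounds for $v_3$ and $v_4$ are larger, by $(2-r)(m_1-m_3)\ge0$ and $(2-r')(m_2-m_4)\ge0$.

Let $q_j=3m_j/d$, so that $q_2+q_3+q_4=3$. The right sides of (12) and (13) are both at least $\eta^*d$ provided that
$$r\le R:=1+\frac{\nu}{q_3},\qquad r'\le R':=1+\frac{\nu+q_1-q_2}{q_4},$$
where division by zero gives $\infty$. If $RR'\ge2$, the choice $r=\min(R,2)$ meets both requirements. We verify $RR'\ge2$ in two cases.

- If $q_2\ge1$, then $\sqrt{q_3q_4}\le1$, so $RR'\ge(1+\nu/\sqrt{q_3q_4})^2\ge2$.
- If $q_2<1$, then $q_4<1$ and $q_1\ge q_3>1$. Hence $R'\ge\nu+q_3$, and $RR'\ge(q_3+\nu)^2/q_3\ge(1+\nu)^2=2$.

Every deployment therefore has weights with breakdown number at least $\eta^*d/2$. Together with part (b), this proves part (c). ∎

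## VI. Dimension Analysis: Proof of Theorem 3

### A. Weights for an Arbitrary Deployment

Deleting fewer than $d(H)$ streams leaves a spanning set. We can therefore select $k=\lceil d(H)/M\rceil$ disjoint bases greedily. Let $\mathcal B$ be their union. For $s\in\mathbb R^{\mathcal B}$, define
$$Q=\sum_{p\in\mathcal B}e^{s_p}h_ph_p^\top,\qquad\Psi(s)=\log\det Q-\frac1k\sum_{p\in\mathcal B}s_p.$$
For each of the bases $B$, we have $\log\det Q\ge\sum_{p\in B}s_p+\text{const}$. Averaging these inequalities shows that $\Psi$ is bounded below. It therefore has points with arbitrarily small gradient.

Now $\partial_p\Psi=\rho_p-1/k$, where $\rho_p=e^{s_p}h_p^\top Q^{-1}h_p$. Choose $s$ so that $(k-1)\max_p\rho_p<1$. Set $\omega_p=(h_p^\top Q^{-1}h_p)^{-1/2}$ on $\mathcal B$, and $\omega_p=0$ elsewhere.

If $z^\top Qz=1$, the Cauchy–Schwarz inequality gives $\omega_p|h_p^\top z|\le1$, and
$$1=\sum_{p\in\mathcal B}\rho_p\big(\omega_p|h_p^\top z|\big)^2\le\big(\max_p\rho_p\big)\sum_p\omega_p|h_p^\top z|.$$
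Each term of the last sum is at most $1$, and the sum exceeds $k-1$. Hence (7) holds whenever $2|\mathcal A|\le k-1$. This proves part (a).

### B. Field Sensors with Weak Crosstalk

Divide the streams into $M$ equal groups, and let $j(p)$ be the group of stream $p$. Draw independent $\xi_p\sim\mathsf N(0,I_M)$, and set
$$\tilde h_p=\iota_{j(p)}+\sigma\xi_p,\qquad h_p=\tilde h_p/\|\tilde h_p\|,\qquad g_p=\iota_{j(p)}+\xi_p/\sqrt M. \tag{14}$$
Each sensor reads one component of the field, with crosstalk of level $\sigma$. The gain amplifies this crosstalk to a fixed level. We fix a small $\sigma$ with $0<\sigma\le1/(10M^2)$ and let $P\to\infty$. Almost surely, any $M$ of the $h_p$ are independent, so $d(H)=P-M+1$.

*Weights fail.* Write the gains of a weighted **SAGE** as $\omega_p\tilde h_p$. Call $p$ *typical* if $\|\sigma\xi_p\|_\infty\le\sqrt\sigma$. By Chebyshev's inequality and the law of large numbers, at most $2M\sigma P$ streams are atypical for large $P$.

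Let $j$ be the group whose typical streams have the largest total weight $W$. Put $f=\frac12+M\sqrt\sigma$. Attack all atypical streams, and the heaviest fraction $f$, rounded up, of the typical streams in group $j$. In the direction $\iota_j$, the attacked contribution minus the uncompromised contribution is at least
$$fW(1-\sqrt\sigma)-(1-f)W(1+\sqrt\sigma)-(M-1)W\sqrt\sigma=MW\sqrt\sigma\ge0.$$
Thus (7) fails. The attack uses at most $2M\sigma P+fP/M+1$ streams. This is at most $(1+\varepsilon)P/(2M)$ when $\sigma$ is small and $P$ is large.

The violation of (7) is strict unless all weights vanish. By [7, Theorems 2 and 3], an attack of this size also defeats every convex estimator considered there.

*The gains (14) succeed.* We apply Lemma 2 with the norm
$$V(z)=\sum_{j=1}^M\mathbb E|z_j+\sigma\xi^\top z|+\sqrt M\,\|z\|,\qquad\xi\sim\mathsf N(0,I_M).$$
Let $\|z\|=1$, and let $\varphi$ be the standard normal density. Define
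$$\mu_j=\mathbb E\operatorname{sgn}(z_j+\sigma\xi^\top z),\qquad S=\sum_j2\varphi(z_j/\sigma).$$
Since $\mathbb E[\xi\operatorname{sgn}(z_j+\sigma\xi^\top z)]=2\varphi(z_j/\sigma)z$, we have
$$\zeta:=\nabla V(z)=\mu+(\sqrt M+\sigma S)z,\qquad F:=\mathbb E\Big[\frac1P\sum_pg_p\operatorname{sgn}(h_p^\top z)\Big]=\frac1M\Big(\mu+\frac{S}{\sqrt M}z\Big).$$
In particular, $\nabla V$ is continuous away from $0$.

Put $x=\|\mu\|^2/M$ and $y=\mu^\top z/\sqrt M$. Then $y\ge0$, because $\mu_j$ has the sign of $z_j$. The number $\mu_j^2$ is the planar Gaussian measure of the centered square of half-width $|z_j|/\sigma$. Comparison with the inscribed disk gives $\mu_j^2\ge1-e^{-z_j^2/(2\sigma^2)}$. Since $\sqrt{2/\pi}>3/4$, it follows that $S/M\ge\frac34(1-x)$. Therefore
$$\zeta^\top F\ \ge\ x+y+\frac SM\ \ge\ \frac{3+x}4+y\ \ge\ \sqrt{\frac{1+x+2y}2},$$
where the last step uses $(3+x)^2-8(1+x)=(1-x)^2\ge0$.

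Also, $\sigma S\le\sigma M\le0.1\sqrt M$, so $\|\zeta\|^2\le1.21M(1+x+2y)$. Combining the two bounds,
$$\zeta^\top F\ge\frac1{1.1}\cdot\frac{\|\zeta\|}{\sqrt{2M}}. \tag{15}$$

Half-spaces form a Vapnik–Chervonenkis class, and the gains are integrable. The uniform law of large numbers [18], applied in each group, shows that a.s. $\frac1P\sum_pg_p\operatorname{sgn}(h_p^\top z)\to F$ uniformly over unit $z$. Moreover, $G^\top G/P\to(2/M)I$ a.s.

Now let $|\mathcal A|\le P/20$ and $u\in U(z)$. The vectors $u$ and $\operatorname{sgn}(Hz)$ differ in at most $P/20+M$ entries, by at most $2$ in each. By the Cauchy–Schwarz inequality,
$$\frac1P\big|\zeta^\top G^\top(u-\operatorname{sgn}(Hz))\big|\le\Big(\frac4{\sqrt{20}}+o(1)\Big)\frac{\|\zeta\|}{\sqrt{2M}}. \tag{16}$$
All error terms are uniform in $z$, $u$, and $\mathcal A$, and $4/\sqrt{20}<1/1.1$. For large $P$, (15) and (16) therefore give $\zeta^\top G^\top u>0$. Lemma 2 proves part (b).

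### C. Polynomial Fields

A nonzero polynomial of degree less than $M$ has at most $M-1$ roots, and these may be prescribed. So $d(H)=P-M+1$.

Fix $G$, and apply Lemma 5 in the Appendix to the function equal to $g_p$ on $(p-1,p)$. We obtain $M$ cut points and a function $\psi$, equal to $+1$ and $-1$ alternately on the $M+1$ resulting intervals, such that $u_p=\int_{p-1}^p\psi$ satisfies $G^\top u=0$.

At most $M$ cells $(p-1,p)$ contain a cut point. Attack those streams. The others form $M+1$ consecutive, possibly empty, runs, and $u_p$ is constant and equal to $\pm1$ on each run. Attack the shortest run as well. Then $|\mathcal A|\le P/(M+1)+M$.

At most $M$ runs remain, so $u_p$ changes sign at most $M-1$ times along $\mathcal N$. Placing one root at each sign change gives a polynomial of degree less than $M$ that has sign $u_p$ at $s_p$ for every $p\in\mathcal N$. Its coefficient vector $z$ satisfies Lemma 3(c), where we normalize the $h_p$ by positive factors. This proves part (c). ∎

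## VII. Examples

The numbers in this section follow from the theorems; they are not simulations.

### A. Three Types in the Plane

Let $\mathcal V=\{(\cos\phi,\pm\sin\phi),(0,1)\}$, with $0<\phi\le\pi/6$. Then $\kappa=1/(2\sin\phi)$, so $\eta_{\rm s}=4\sin\phi/(1+2\sin\phi)$.

At $\phi=\pi/6$, unmodified **SAGE** is lossless although no two vectors are orthogonal. With $100$ streams of each type, it tolerates any $99$ compromised streams. The sufficient condition of [1, Theorem 1] already fails when $75$ streams of one type are attacked.

As $\phi\to0$, we have $\eta_{\rm s}\to0$, while $\eta_{\rm w}=1$ because the dictionary is regular. Normalizing the measurement vectors to unit length can thus forfeit almost all of the available resilience.

### B. Values, Differences, and Sums

Sensors that report values $\theta_i^*$ and differences $(\theta_i^*-\theta_j^*)/\sqrt2$ form a regular dictionary. Its edge directions are multiples of indicator vectors, so $\kappa=\sqrt2$ and $\eta_{\rm s}\approx0.828$. Giving weight $\sqrt2$ to the differences makes **SAGE** lossless on every deployment.

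Adding a sensor type that reports $(\theta_1^*+\theta_2^*)/\sqrt2$ makes the dictionary irregular. For $M=2$ and $100$ streams of each of the four types, a centralized estimator tolerates $149$ compromised streams. **SAGE** tolerates exactly $129$, and no saturating estimator tolerates more than $134$.

## VIII. Conclusion

We have identified the sets of measurement vectors for which saturated innovations can always match a centralized estimator: they are the regular ones. Every other set has deployments on which any gain matrix loses, asymptotically, at least the fraction $(\sqrt2-1)/3$ of the centralized resilience, and this bound is sharp. In high dimension, the loss can be of order $M$ for all gains, although redirecting the innovations sometimes recovers a factor of order $M$ over every weighting.

Our bounds on the worst-case loss under general gains differ by a factor $2M/(M+1)$, and we have not closed this gap. The impossibility results concern constant gains and attacks counted by stream. Gains that adapt to the data, and attacks counted by agent, are left for future work.

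## Appendix

We use two classical results. In matroid language, our definition of regularity excludes the minor $U_{2,4}$. A real matroid without this minor is binary, hence regular, and its real representation is unique up to scaling and change of basis. This gives the following statement.

**Lemma 4 (Tutte; Brylawski and Lucas; see [13, Ch. 6]).** *If $\mathcal V$ is regular, there are $\omega_j>0$ and an invertible $T$ such that every square minor of the matrix with rows $\omega_jv_j^\top T$ lies in $\{0,\pm1\}$.*

**Lemma 5 (Hobby and Rice [17]).** *For every integrable $g:[0,P]\to\mathbb R^M$, there are points $0=t_0\le t_1\le\dots\le t_{M+1}=P$ such that $\sum_{i=1}^{M+1}(-1)^i\int_{t_{i-1}}^{t_i}g=0$.*

The constant in Theorem 2 comes from the next lemma.

**Lemma 6.** *For any $k_1,\dots,k_4\in\mathbb R^2$, there are $\ell\ne0$ and $f_1,\dots,f_4\in[0,1]$ such that*
$$\sum_jf_j\le2-\frac1{\sqrt2},\qquad\sum_j(2f_j-1)|k_j^\top\ell|\ge0.$$

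*Proof.* All unspecified $f_j$ are zero. If two of the vectors are linearly dependent, take $\ell$ orthogonal to both. Put $f_j=1$ on whichever of the other two has the larger $|k_j^\top\ell|$.

Otherwise, change signs and relabel so that the vectors lie in a half-plane in angular order. The numbers $D_{ij}=|\det(k_i,k_j)|>0$ satisfy the Plücker relation
$$D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}\ge2\sqrt{D_{12}D_{23}D_{34}D_{14}}.$$
With indices modulo 4, the four ratios $D_{i,i+2}/\sqrt{D_{i,i+1}D_{i,i-1}}$ therefore have product at least $4$. Choose $i$ for which the ratio is at least $\sqrt2$, and let $\ell$ be $k_i$ rotated by $\pi/2$.

Put $\nu=\sqrt2-1$. The numbers $|k_j^\top\ell|$ are $0,A,B,C$ in some order, where $B\ge C$ and $A\ge(1+\nu)\sqrt{BC}$.

If $A\ge\nu B+C$, assign $f=1$ to $A$ and $f=(1-\nu)/2$ to $B$. The total is $2-1/\sqrt2$, and the required sum is $A-\nu B-C\ge0$.

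If $A<\nu B+C$, then
$$0>(1+\nu)\sqrt{BC}-\nu B-C=(\sqrt B-\sqrt C)(\sqrt C-\nu\sqrt B).$$
Hence $C<\nu^2B$, and $A+C<(\nu+2\nu^2)B<B$. Assign $f=1$ to $B$. ∎

## References

[1] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed parameter estimation with heterogeneous data," arXiv:1812.08902, 2018.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed field estimation," *SIAM J. Control Optim.*, vol. 58, 2020.

[5] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Trans. Autom. Control*, vol. 65, 2020.

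[6] Y. Mao and P. Tabuada, "Decentralized secure state-tracking in multiagent systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[7] D. Han, Y. Mo, and L. Xie, "Towards a unified resilience analysis: State estimation against integrity attacks," arXiv:1604.07549, 2016.

[8] N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman, and A. Azor, "Tight convergence rates for online distributed linear estimation with adversarial measurements," arXiv:2604.06282, 2026.

[9] I. Mizera and C. H. Müller, "Breakdown points and variation exponents of robust M-estimators in linear models," *Ann. Statist.*, vol. 27, 1999.

[10] A. Giloni, B. Sengupta, and J. Simonoff, "A mathematical programming approach for improving the robustness of LAD regression," New York University working paper, 2004.

[11] M. Zhao, M. D. Kaba, R. Vidal, D. P. Robinson, and E. Mallada, "Sparse recovery over graph incidence matrices," arXiv:1803.09631, 2018.

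[12] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics 2022*. Cambridge Univ. Press, 2022.

[13] J. Oxley, *Matroid Theory*, 2nd ed. Oxford Univ. Press, 2011.

[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[16] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[17] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996, Secs. 2.4 and 2.6.
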